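# How Good Can a SID Be? The Information Bottleneck as the Exact Limit of Output Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic ID (SID) turns the prediction of an item into a short sequence of token predictions, each made by a softmax head of limited rank. We determine how much the *best possible* SID loses. The catalog has $N$ items with random attribute vectors of dimension $\Theta(\log N)$, so an atomic head of logarithmic rank is exact. The code, heads, and features may all depend on the whole catalog, and the features are unrestricted. We give the optimal excess log-loss up to $o(\log N)$ and the sharp beam width needed to retrieve the target. Both are set by the information bottleneck curve at one critical token. For a given tokenizer, the governing quantity is the entropy of its prefixes on unseen items, and a more informative token can make a code worse than a random one. Finally, when contexts vary in informativeness, every SID of fixed length with codebooks of size at most $N^b$, $b<1$, loses $\Omega(\log N)$ nats unless its head rank is polynomial in $N$. Tokenizing the output can therefore create a softmax bottleneck that the atomic model did not have.

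## 1 Introduction

Generative recommenders select an item by emitting its identifier token by token (Rajput et al., 2023). Anonymous (2026) asked what makes such an identifier good, and isolated the role of *output factorization*: the difficulty of representing the successive token distributions with rank-$r$ heads. That paper bounds the approximation error of a given code by multiples of a gain-weighted spectral tail (GWT).

Those bounds do not say whether a good code exists. They also require a floor $\epsilon\le 1/B$ on the probabilities of $B$ sibling tokens, and their two sides differ by a factor $1/(4\epsilon^2)\ge B^2/4$. We therefore ask: *How good can a SID be?* This question has three parts:

1. **The optimum.** What is the least loss over all codes with given codebook sizes?
2. **The property.** Which feature of a tokenizer decides whether it reaches that loss?
3. **The price of generation.** Can a well-designed SID always match an atomic head of comparable rank?

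We answer them for a latent-attribute model that includes the dot-product softmax with random sign embeddings. Our three contributions are:

- **A coding theorem for SIDs.** Theorem 2 gives the optimal loss and beam width. On a complete tree of depth $m$, at logarithmic rank, the optimal excess loss is $(k/m-g(k/m)-s)_+\log N$ to first order. Here $s\log N$ is the entropy of the target, $g$ is the information bottleneck curve, and $k=\lceil ms\rceil<m$.
- **A formula for a given tokenizer.** Theorem 3 identifies the loss with the amount by which the *cold-start entropy* of a prefix overshoots the entropy of the target.
- **A separation from atomic prediction.** Theorem 4 gives a task solved exactly at atomic rank $O(\log N)$ on which all SIDs need rank $N^{\Omega(1)}$, whatever the shape of their trees.

The lower bounds share one mechanism. The features may memorize the catalog, but a low-rank head cannot use that knowledge while many items remain plausible under the current prefix. Until then, it predicts known items no better than unseen ones.

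## 2 Related Work

**Softmax rank restrictions.** Yang et al. (2018) introduced the softmax bottleneck, and Anonymous (2026) extended its spectral analysis to code trees. We use the predictor class of the latter paper, with unrestricted features, and optimize over the code. Random output embeddings are known to represent sparse distributions (see Zucchet et al., 2026). We use that idea after the critical token.

**Expressiveness of generative retrieval.** Zhang et al. (2025) contrast the universality of unrestricted generative decoders with the rank limit of dense retrieval. Theorem 4 gives a separation in the opposite direction once the decoder's rank is counted. Hou et al. (2026) derive limitations from an assumed relation between tree distance and predicted probabilities. Wu et al. (2025) and Zhao et al. (2026) analyze errors caused by decoding. These works do not determine an optimum over codes.

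**Identification and data-dependent hashing.** The bottleneck curve goes back to Witsenhausen & Wyner (1975) and Tishby et al. (1999). Related tradeoffs govern storage and search in identification systems whose quantizers are fixed before the database is drawn (Westover & O'Sullivan, 2008; Willems, 2009).

The closest precedent for our converse is Andoni & Razenshteyn (2016). They reduce data-dependent hashing to data-independent hashing, assuming that hash functions have short descriptions. Our predictors need not have short descriptions. We derive a substitute from rank alone, by sampling contexts and counting sign patterns in the manner of Alon et al. (1985). The remaining tools are classical: blowing up (Ahlswede et al., 1976), the likelihood encoder (Song et al., 2016), and product quantization (Jégou et al., 2011).

## 3 Random Catalogs and Optimal Codes

Logarithms are natural, $L=\log N$, and limits are taken as $N\to\infty$.

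### 3.1 Prediction task

Fix a strictly positive law $P$ on a finite set $\mathcal X\times\mathcal C$, with mutual information $\iota>0$. Let $d/L\to\alpha$, and assume

$$s=1-\alpha\iota\in(0,1).$$

The catalog $\mathbf X=(X_1,\dots,X_N)$ consists of independent attribute vectors with law $P_X^d$. The target $Y$ is uniform on $[N]$, and the context $C$ has law $P^d(\cdot\mid X_Y)$. Writing coordinates as superscripts, the true item law is

$$\pi(y\mid c)=\frac{\Lambda(X_y,c)}{\sum_{y'}\Lambda(X_{y'},c)},\qquad \Lambda(x,c)=\prod_{j=1}^d\frac{P(c^j\mid x^j)}{P(c^j)}. \tag{1}$$

Its logits are linear in the one-hot encoding of $c$. An atomic head of rank $r_0=d(|\mathcal C|-1)$, with a bias, is therefore exact.

In the *sign model*, attributes are uniform on $\{\pm1\}$ and $P(c\mid x)=(1+\gamma xc)/2$ with $0<\gamma<1$. Then (1) is the softmax of $\operatorname{artanh}(\gamma)\langle X_y,c\rangle$, and $r_0=d$.

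A *fresh pair* is $(X,C)\sim P^d$. We write $\mathbb P_{\mathbf X}$ for probability given the catalog and any randomness used to construct the code. The entropy $\mathrm H(Y\mid C)$ is computed under $\mathbb P_{\mathbf X}$. Quantities that depend on the catalog converge in probability.

**Proposition 1 (the atomic benchmark).** We have $-L^{-1}\log\pi(Y\mid C)\to s$ and $\mathrm H(Y\mid C)/L\to s$. The $\lceil N^w\rceil$ most probable items contain $Y$ with probability tending to $1$ if $w>s$, and to $0$ if $w<s$.

### 3.2 Rank-restricted predictors and beam search

Fix a length $m$. A code is an injection $\phi:[N]\to[B_1]\times\dots\times[B_m]$. Let $p_i(y)$ be the length-$i$ prefix of $\phi(y)$. A *rank-$r$ predictor* $q$ applies softmax to the valid children of each prefix $p$, using logits

$$\beta_p+V_p h_p(c),\qquad h_p(c)\in\mathbb R^r. \tag{2}$$

The functions $h_p$ are arbitrary, and everything in (2) may depend on the catalog. Prefix and item probabilities are products along paths. The approximation error is

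$$\mathrm{App}_r(\phi)=\inf_q\ \mathbb E_{\mathbf X}[-\log q(Y\mid C)]-\mathrm H(Y\mid C).$$

Beam search of width $K$ keeps, at each level, the $K$ most probable extensions of the previous beam. Ties are broken lexicographically. Let $\mathrm{Rec}_r(\phi,K)$ be the supremum over $q$ of the $\mathbb P_{\mathbf X}$-probability that $Y$ is in the final beam.

A family of codes has **exponent** $\kappa$ if, optimizing over that family,

$$\frac{\min_\phi\mathrm{App}_r(\phi)}{L}\to\kappa-s,\qquad \max_\phi\mathrm{Rec}_r(\phi,\lceil N^w\rceil)\to\begin{cases}1,&w>\kappa,\\0,&0<w<\kappa.\end{cases}$$

Atomic prediction has exponent $s$.

### 3.3 The best SID

Put $n_i=B_1\cdots B_i$, with $n_0=1$ and $n_m\ge N$. For Theorems 2 and 3, assume

$$\frac{\log n_i}{L}\to t_i,\qquad 0=t_0<t_1<\dots<t_m,\qquad r\ge r_0,\qquad \frac{\log r}{L}\to\rho.$$

Define the scaled information bottleneck curve and its complement by

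$$g(t)=\max\{\alpha I(U;C^1):\ \alpha I(U;X^1)\le t\},\qquad \Phi(t)=t-g(t). \tag{3}$$

The maximum is over Markov chains $U-X^1-C^1$ with $(X^1,C^1)\sim P$. It is attained by a finite-valued $U$, and $g$ is continuous and concave with $0\le g(t)\le t$ (Witsenhausen & Wyner, 1975). Thus $\Phi$ is convex, nonnegative, and zero at zero, so it is nondecreasing.

**Theorem 2 (coding theorem for SIDs).** Suppose that token $k$ is *critical*, meaning

$$t_{k-1}+\rho<s<t_k+\rho.$$

**(a)** If $t_k+\rho<1$, the family of all codes has exponent

$$\boxed{\ \kappa=\max\{s,\ t_*-g(t_*)\},\qquad t_*=\bigl(1-(t_m-t_k)\bigr)_+.\ } \tag{4}$$

**(b)** If $n_k\ge N$, that family has exponent $s$.

If instead $\rho>s$, every code has exponent $s$.

The later tokens can carry only $(t_m-t_k)L$ nats, so injectivity forces the critical prefix to carry $t_*L$. Low-rank heads can predict $g(t_*)L$ of these nats and must pay for the rest. Any payment beyond the target's entropy $sL$ is excess loss.

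### 3.4 Cold-start entropy of a tokenizer

A *tokenizer* is a possibly randomized map from $\mathcal X^d$ to $[B_1]\times\dots\times[B_k]$, chosen independently of the catalog. Let $Z$ be its output for a fresh pair, and let $Z_y$ be its independent outputs on the catalog. A code *follows* the tokenizer if $\mathbb P(p_k(Y)\ne Z_Y)\to0$. The later tokens are arbitrary.

The prefix of length $i$ has *cold-start entropy* $\tau_i$ if

$$-L^{-1}\log\mathbb P(Z_{\le i}\mid C)\to\tau_i\quad\text{in probability}. \tag{5}$$

This conditional law refers to a fresh item, and $\tau_0=0$. The tokenizer is *readable* if some rank-$r$ predictor $q^\circ$ over the full token alphabets also satisfies (5) at $i=k$, with $-\log q^\circ(z\mid c)=O(L)$ uniformly.

In the next two statements, $k$ is any level for which $\tau_{k-1}$ and $\tau_k$ exist, and $\phi$ follows the tokenizer.

**Theorem 3(a) (unavoidable overshoot).** If $\tau_{k-1}+\rho<s$ and $t_k+\rho<1$, then

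$$\mathrm{App}_r(\phi)\ge(\tau_k-s)_+L-o(L),$$

and $\mathrm{Rec}_r(\phi,\lceil N^w\rceil)\to0$ for $w<\max\{s,\tau_k\}$.

**Theorem 3(b) (attainable overshoot).** If $\tau_k+\rho>s$ and the tokenizer is readable, then

$$\mathrm{App}_r(\phi)\le(\tau_k-s)_+L+o(L),$$

and $\mathrm{Rec}_r(\phi,\lceil N^w\rceil)\to1$ for $w>\max\{s,\tau_k\}$.

At subpolynomial rank, the criterion is simple: *a good SID has a readable prefix whose cold-start entropy lands just above the entropy of the target.* The optimum in (4) is approached by codes whose first $k$ tokens quantize disjoint blocks of attributes.

### 3.5 Contexts of varying informativeness

Theorem 2 permits lossless codes when the tree can be tuned to $s$. No single tree can be tuned to many values of $s$.

**Theorem 4 (separation from atomic prediction).** Fix $m\ge2$ and $0<b<1$. There is a sign model with $d=O(mL/(1-b))$, in which $\gamma$ is drawn uniformly from $2m$ values and revealed in the context, with these properties.

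**(a)** An atomic head of rank $d$ is exact.

**(b)** With probability tending to one, every $m$-token code with all $B_i\le N^b$ satisfies

$$\mathrm{App}_r(\phi)\ge\frac{1-b}{12m}\log N\qquad\text{for all } r\le N^{(1-b)/(6m)}.$$

**(c)** There are widths $K_\gamma$ at which atomic top-$K_\gamma$ recall tends to one, while beam search has recall below $1/2$ for all codes and ranks in (b), with probability tending to one.

The order $1/m$ of the rank exponent is optimal, because a tree of branching $\lceil N^{1/m}\rceil$ is exact at that rank.

## 4 Mapping Performance on a Complete Tree

Let $B_i=B$ and $N=B^m$. All codes then have the same utilization, token counts, and prefix-group sizes. Suppose $(k-1)/m<s<k/m$ with $k<m$.

**The value of semantics.** At subpolynomial rank, a uniformly random code loses $(k/m-s)L+o(L)$; see Appendix C.2. By Theorem 2, the most that any SID construction can save over it is

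$$\min\{g(k/m),\ k/m-s\}\,L+o(L).$$

**A threshold in rank.** The optimal first-order loss is the same for all $r$ between $r_0$ and $N^{s-(k-1)/m-\varepsilon}$. It is zero once $r\ge N^{s-(k-1)/m+\varepsilon}$. Both claims follow from Theorem 2 and monotonicity in $r$.

**Informative tokens can hurt.** In the sign model, write $\iota(\gamma)$ for the mutual information of one coordinate. Then $g(\alpha\iota(\eta))=\alpha\iota(\gamma\eta)$ for $0\le\eta\le1$ (Wyner & Ziv, 1973). Table 1 evaluates our formulas in one case.

Table 1: Limits of $\mathrm{App}_r/L$ for $\gamma=1/2$ and $r=d\sim4\log_2N$. Here $s\approx0.245$, $g(1/4)\approx0.062$, and $g(1/2)\approx0.122$.

| Length | Mapping | Limit |
|---|---|---|
| 2 | Best | 0.133 |
| 2 | Random | 0.255 |
| 4 | Best | 0 |
| 4 | Random | 0.005 |
| 4 | First token with cold-start gain $0.05L$, second token random | 0.205 |

In the last row, the informative token lowers $\tau_1$ from $0.25$ to $0.20$, which is below $s$. The crossing moves to $\tau_2=0.45$, and the overshoot becomes much larger.

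## 5 Scope and Limitations

The results are first-order asymptotics for fixed code length, independent attributes, and uniform popularity. A catalog with special structure can admit better codes. Theorem 2 does not cover equality in the definition of the critical token, or the case where $n_k<N$ and $t_k+\rho\ge1$. The latter case does not arise on a complete $B$-ary tree with $\rho<1/m$.

We study approximation error. The lower bounds hold for any encoder, training method, and parameter sharing with heads of the form (2). The upper bounds assert existence, and their later features search the items under the current prefix. We make no claim that training finds them.

## 6 Conclusions and Future Work

On random catalogs, the cost of output factorization is decided at one token. Cold-start entropy measures that cost for a given tokenizer, and the information bottleneck gives its minimum over all codes. The minimum can be a constant fraction of $\log N$ even when an atomic head of the same rank is exact. Natural next steps are unequal popularity, several identifiers per item, and the amount of data needed to reach these limits.

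## A Preliminaries

We write "w.h.p." for "with probability tending to one." Besides standard concentration and entropy inequalities, we use four published results.

- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A list of $T$ polynomials of degree at most two in $D$ real variables has at most $(44T)^D$ sign patterns, zeros included.
- **Support lemma** (Csiszár & Körner, 2011). In a chain $U-X^1-C^1$ with a given law of $(X^1,C^1)$, one can replace $U$ by a variable with at most $|\mathcal X|+1$ values, preserving $I(U;X^1)$ and $I(U;C^1)$.
- **Soft covering** (Wyner; see Cuff, 2013). Fix a finite law $P_{UX}$ and $R>I(U;X)$. Draw at least $e^{nR}$ independent words $u$ from $P_U^n$. The expected total variation distance between $P_X^n$ and the uniform mixture of the laws $P^n_{X\mid U}(\cdot\mid u)$ tends to zero.
- **Contraction** (Ahlswede & Gács, 1976). In the sign model, $g(t)\le\gamma^2t$.

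For any discrete pair $(W,C)$, any sets with $|\mathcal S(c)|\le K$, and any $\theta>0$,

$$\mathbb P(W\in\mathcal S(C))\le\mathbb P\bigl(\mathbb P(W\mid C)>\theta\bigr)+K\theta. \tag{6}$$

Also, at most $K$ prefixes of any one length have probability at least $1/K$. Hence

$$q(y\mid c)\ge1/K\quad\Longrightarrow\quad y\text{ is in the final beam of width }K. \tag{7}$$

**Proof of Proposition 1.** The law of large numbers gives

$$L^{-1}\log\Lambda(X_Y,C)\to1-s. \tag{8}$$

Each other term in the denominator of (1) has mean one, so that denominator is at most $N^{1+\varepsilon}$ w.h.p. Given the catalog, $N^{-1}\sum_y\Lambda(X_y,c)$ is the density of $C$ with respect to $P_C^d$. The denominator is therefore below $N^{1-\varepsilon}$ with probability at most $N^{-\varepsilon}$.

This proves the first limit. Since $-\log\pi=O(L)$ uniformly, it also holds in mean, which gives the entropy limit. The claims about lists follow from (6), and from (7) with the atomic code. □

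**Lemma 5 (from recall to log-loss).** Fix a family of codes and a number $\kappa$.

**(a)** If $\max_\phi\mathrm{Rec}_r(\phi,\lceil N^w\rceil)\to0$ for all $0<w<\kappa$, then $\min_\phi\mathrm{App}_r(\phi)\ge(\kappa-s)L-o(L)$. The hypothesis always holds for $\kappa=s$.

**(b)** Suppose that for every $\varepsilon>0$, some code and predictor satisfy $-\log q=O_\varepsilon(L)$ uniformly and $q(Y\mid C)\ge N^{-\kappa-\varepsilon}$ w.h.p. Then $\min_\phi\mathrm{App}_r(\phi)\le(\kappa-s)L+o(L)$, and the best recall tends to one for $w>\kappa$.

**Proof.** In (a), (7) gives $-\log q(Y\mid C)\ge wL$ with conditional probability $1-o(1)$, uniformly over codes and predictors. In (b), the exceptional event has conditional probability $o(1)$ by Markov's inequality, so it contributes $o(L)$ to the loss. The remaining claims follow from (7) and Proposition 1. □

## B Proofs of the Lower Bounds

We first show that low-rank predictors have few distinguishable behaviors. We then bound their success on a fresh item, and transfer that bound to the catalog.

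### B.1 A small cover of all predictors

Fix a level $k$, a beam width $K$, a constant $\delta>0$, and positive integers $r,n,M$ with

$$rn\le N^{1-\delta},\qquad rM\le N^{s-\delta}. \tag{9}$$

Fix also a set $\Pi(c)\subseteq[n]$ for every context.

A *selector* consists of a code, a rank-$r$ predictor, and distinct labels from $[n]$ attached to some of the code's length-$k$ prefixes. We require that, for each $c$, the prefixes with labels in $\Pi(c)$ have at most $M$ distinct parents. Let $\mathcal S(c)$ be the set of labels in $\Pi(c)$ whose prefixes lie in the level-$k$ beam. The selector's *table* is

$$F(x,u)=\mathbb P\bigl(u\in\mathcal S(C),\ \Lambda(x,C)\le\Gamma\mid X=x\bigr),\qquad \Gamma=N^{1-s+\delta/2}.$$

The set of all selectors does not depend on the catalog.

**Lemma 6 (cover).** There is a set $\mathcal F$ of selector tables with $\log|\mathcal F|\le N^{1-\delta/2+o(1)}$ such that every selector table is within $2/L$, entrywise, of a member of $\mathcal F$.

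**Proof.** *Sampling contexts.* By a change of measure,

$$F(x,u)=\mathbb E_{c\sim P_C^d}\bigl[\Lambda(x,c)\,\mathbf 1\{\Lambda(x,c)\le\Gamma\}\,\mathbf 1\{u\in\mathcal S(c)\}\bigr].$$

The integrand lies in $[0,\Gamma]$ and has mean at most one, so its variance is at most $\Gamma$. By Bernstein's inequality, an average over $Q$ independent contexts errs by more than $1/L$ with probability at most $2\exp(-Q/(3\Gamma L^2))$. Take

$$Q=\bigl\lceil3\Gamma L^2\log(4n|\mathcal X|^d)\bigr\rceil=N^{1-s+\delta/2+o(1)}.$$

By a union bound, each selector has contexts $c_1,\dots,c_Q$ that estimate all its entries within $1/L$. Call the list $(c_l,\mathcal S(c_l))_{l\le Q}$ its *signature*. Selectors with the same signature have tables within $2/L$. It suffices to count signatures and keep one table for each.

*Counting signatures.* There are $|\mathcal C|^{dQ}$ choices of contexts. The tree spanned by the labeled prefixes has at most $(n+1)^{kn}$ shapes: for each label and level, record the least label with the same ancestor, or record that the label is unused. Fix the contexts and the shape.

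There are finitely many contexts and prefixes. We can therefore implement tie-breaking by adding a small constant $\xi_p$ to the score $\log q(p\mid c)$ of each prefix. Let $\theta_i(c)$ be the least perturbed score in the level-$i$ beam. A prefix is in that beam exactly when its parent is in the previous beam and its perturbed score is at least $\theta_i(c)$.

Consider an attached label $u\in\Pi(c_l)$, with path $u_0,\dots,u_k$ from the root. It lies in $\mathcal S(c_l)$ exactly when, for every $1\le i\le k$,

$$\xi_{u_i}-\theta_i(c_l)+\sum_{j=1}^i\Bigl(b_{u_j}+\langle v_{u_j},h_{u_{j-1}}(c_l)\rangle-z_{u_{j-1}}(c_l)\Bigr)\ge0. \tag{10}$$

Here $b_{u_j}$ and $v_{u_j}$ are the bias and head row of the child $u_j$, and $z$ is the log-normalizer.

Treat all these quantities as free variables. There are at most $kn$ nonroot nodes, each with $r+2$ variables. Each sampled context involves $k$ thresholds and at most $kM$ proper ancestors, each with $r+1$ variables. So (10) lists at most $knQ$ quadratics in at most $k(r+2)(n+QM)$ variables. The logarithm of the number of signatures is at most

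$$dQ\log|\mathcal C|+kn\log(n+1)+k(r+2)(n+QM)\log(44knQ).$$

By (9), this is at most $N^{1-\delta/2+o(1)}$. □

### B.2 A strong converse for fresh items

The next lemma is a form of the bound of Ahlswede et al. (1976). We prove the version needed here.

**Lemma 7.** Fix $t>0$ and $0<w<\Phi(t)$. Let $U-X-C$ be a Markov chain in which $(X,C)$ is fresh and $U\in\{0\}\cup[N]$. Suppose $\mathbb P(U=u)\le N^{-t}$ for $u\ne0$. If $\mathcal S(c)\subseteq[N]$ and $|\mathcal S(c)|\le\lceil N^w\rceil$, then $\mathbb P(U\in\mathcal S(C))\to0$, uniformly in $U$ and $\mathcal S$.

**Proof.** Suppose the probability is at least $2\eta>0$ along a subsequence. The set

$$\mathcal G=\{(x,u):\mathbb P(u\in\mathcal S(C)\mid X=x)\ge\eta\}$$

has probability at least $\eta$ and excludes $u=0$. For the rest of the proof, condition on $(X,U)\in\mathcal G$. The Markov chain and the channel are unchanged, and

$$\mathrm H(U)\ge tL-\log(1/\eta),\qquad \mathrm{KL}(\mathrm{Law}(X)\,\|\,P_X^d)\le\log(1/\eta).$$

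Let $\mathcal S^+(c)$ be the union of the sets $\mathcal S(c')$ over contexts within Hamming distance $d^{2/3}$ of $c$. Its size is at most $N^{w+o(1)}$. By McDiarmid's inequality, a set of product measure at least $\eta$ has a $d^{2/3}$-neighborhood of measure $1-o(1)$. Thus $U\in\mathcal S^+(C)$ w.h.p., and Fano's inequality gives

$$\mathrm H(U\mid C)\le wL+o(L). \tag{11}$$

Let $J$ be independent and uniform on $[d]$, and put $U^*=(U,X^{<J},J)$. Then $U^*-X^J-C^J$ is a Markov chain with channel $P(c\mid x)$. Memorylessness gives $\mathrm H(C^j\mid U,C^{<j})\ge \mathrm H(C^j\mid U,X^{<j})$. The chain rule now yields

$$I(U;C)\le d\,I(U^*;C^J),\qquad d\,I(U^*;X^J)=I(U;X)+d\,\mathrm H(X^J)-\mathrm H(X).$$

Moreover,

$$\mathrm{KL}(\mathrm{Law}(X)\,\|\,P_X^d)=\bigl[d\,\mathrm H(X^J)-\mathrm H(X)\bigr]+d\,\mathrm{KL}(\mathrm{Law}(X^J)\,\|\,P_X),$$

and both terms are nonnegative. Hence $\mathrm{Law}(X^J)\to P_X$ and $d\,I(U^*;X^J)\le \mathrm H(U)+O(1)$.

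Pass to a subsequence on which $\mathrm H(U)/L\to t'\ge t$. Reduce the alphabet of $U^*$ by the support lemma, and pass to a further subsequence on which the joint laws converge. The limit is feasible in (3) at $t'$, so $I(U;C)\le g(t')L+o(L)$. With (11), this gives $w\ge\Phi(t')\ge\Phi(t)$, a contradiction. □

### B.3 Transfer to the catalog

Let $N_i(y)$ be the number of items with prefix $p_i(y)$. For fixed $k$ and $\delta,t>0$, call $y$ *exposed* if

$$N_{k-1}(y)\ge rN^{1-s+\delta},\qquad rN^\delta\le N_k(y)\le N^{1-t}. \tag{12}$$

**Proposition 8.** For any ranks $r\ge1$ and beam width $\lceil N^w\rceil$ with $0<w<\Phi(t)$,

$$\sup_{\phi,q}\ \mathbb P_{\mathbf X}\bigl(Y\text{ is exposed and }p_k(Y)\text{ is in the level-}k\text{ beam}\bigr)\to0.$$

**Proof.** Exposure depends only on an item's length-$k$ prefix. By (12), there are at most $n=\lfloor N^{1-\delta}/r\rfloor$ exposed prefixes, with at most $M=\lfloor N^{s-\delta}/r\rfloor$ parents. We may assume both numbers are positive.

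Label the exposed prefixes and set $\Pi(c)=[n]$. This defines a selector. Let $U_y$ be the label of $y$'s prefix, or $0$ if $y$ is not exposed. Extend all tables by $F(x,0)=0$. By Lemma 6, the probability in question is at most

$$\frac1N\sum_yF(X_y,U_y)+\frac2L+\mathbb P_{\mathbf X}\bigl(\Lambda(X_Y,C)>\Gamma\bigr) \tag{13}$$

for some $F\in\mathcal F$. The last term does not involve $\phi$ or $q$, and it tends to zero by (8).

The labels $U_y$ depend on the entire catalog. We remove this dependence by duality. For $F\in\mathcal F$, let $\mathrm{val}(F)$ be the maximum of $\mathbb E F(X,U)$ over randomized assignments of a fresh item with $\mathbb P(U=u)\le N^{-t}$ for all $u\ne0$. Lemma 7 gives $\max_F\mathrm{val}(F)\to0$.

This maximization is a finite linear program, and $U=0$ is feasible. Strong duality supplies prices $\psi_F(u)\ge0$, with $\psi_F(0)=0$, such that

$$\mathrm{val}(F)=\mathbb Ef_F(X)+N^{-t}\sum_u\psi_F(u),\qquad f_F(x)=\max_u\bigl[F(x,u)-\psi_F(u)\bigr]\in[0,1].$$

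Each nonzero label is carried by at most $N^{1-t}$ items. Therefore

$$\frac1N\sum_yF(X_y,U_y)\le\mathrm{val}(F)+\Bigl[\frac1N\sum_yf_F(X_y)-\mathbb Ef_F(X)\Bigr].$$

The functions $f_F$ are deterministic. By Hoeffding's inequality, the probability that the bracket exceeds $1/L$ for some $F$ is at most $|\mathcal F|\exp(-2N/L^2)\to0$. Thus (13) tends to zero uniformly. □

### B.4 Lower bound in Theorem 2

By Lemma 5(a), it suffices to treat case (a) with $0<w<\Phi(t_*)$. Choose $0<t<t_*$ with $w<\Phi(t)$. Choose $\delta>0$ with $t_{k-1}+\rho+\delta<s$ and $t_k+\rho+\delta<1$.

Injectivity gives $N_k(y)\le n_m/n_k\le N^{1-t}$ for large $N$. For every code, the fraction of items violating either of the other inequalities in (12) is at most

$$n_{k-1}rN^{\delta-s}+n_krN^{\delta-1}\to0.$$

So all but a vanishing fraction of items are exposed. Proposition 8 makes the best recall tend to zero, and Lemma 5(a) gives the loss bound. □

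### B.5 Proof of Theorem 3(a)

It suffices to treat $0<w<\tau_k$. Identify the possible length-$k$ prefixes with $[n]$, where $n=n_k$, and label each used prefix by itself. Set

$$\Pi(c)=\{u:\mathbb P(Z_{<k}=u_{<k}\mid C=c)\ge N^{-\tau_{k-1}-\delta}\},\qquad M=\lfloor N^{\tau_{k-1}+\delta}\rfloor.$$

For small $\delta$, (9) holds, and every code and predictor define a selector.

The events $Z_Y\notin\Pi(C)$, $p_k(Y)\ne Z_Y$, and $\Lambda(X_Y,C)>\Gamma$ have vanishing probability and do not involve the predictor. By Lemma 6, recall is at most

$$\max_{F\in\mathcal F}\frac1N\sum_yF(X_y,Z_y)+o(1).$$

The pairs $(X_y,Z_y)$ are i.i.d. Hoeffding's inequality and a union bound replace this maximum by $\max_F\mathbb EF(X,Z)+o(1)$. That quantity vanishes by (5) and (6), with $\theta=N^{-w'}$ and $w<w'<\tau_k$. Apply Lemma 5(a). □

### B.6 Proof of Theorem 4

Put $a=(1-b)/(2m)$, $\alpha=13/a$, and $d=\lceil\alpha L\rceil$. For $j\in[2m]$, let $s_j=(j-\tfrac12)a$ and choose $\gamma_j$ with $\alpha\iota(\gamma_j)=1-s_j$. Since $\iota(\gamma)\ge\gamma^2/2$, we have $\gamma_j^2<a/6$. Contraction gives, for the $j$th task,

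$$\Phi_j(ja)\ge ja-\gamma_j^2>s_j+a/3. \tag{14}$$

Let $J$ be uniform on $[2m]$ and independent of the catalog and $Y$. Generate $C$ using $\gamma_J$, and take $(J,C)$ as the context. The feature $\operatorname{artanh}(\gamma_J)C$ proves (a).

Take $r=\lfloor N^{a/3}\rfloor$, which suffices by monotonicity, and $K_{\gamma_j}=\lceil N^{s_j+a/3}\rceil$. Atomic recall at these widths tends to one by Proposition 1.

For any code, define $\sigma_i(y)=1-L^{-1}\log N_i(y)$, so $0=\sigma_0\le\dots\le\sigma_m=1$. Call $y$ *regular* if every increment is at most $b+a/2$. Each parent has at most $N^b$ children, so the fraction of irregular items is at most $mN^{-a/2}$.

For a regular item, at least $m+1$ of the $2m$ intervals $((j-1)a,ja]$ contain none of its values $\sigma_i$. For each such $j$, some level $k$ satisfies

$$\sigma_{k-1}\le(j-1)a=s_j-a/2,\qquad ja<\sigma_k\le(2m-1)a+b+a/2=1-a/2.$$

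Thus the item is exposed for task $j$, with $t=ja$ and $\delta=a/6$.

Apply Proposition 8, using (14), to the finitely many pairs $(j,k)$. Uniformly over codes and predictors, recall is at most $(m-1)/(2m)+o(1)$. This proves (c).

By (7), $-\log q(Y\mid J,C)\ge(s_J+a/3)L$ with probability at least $(m+1)/(2m)-o(1)$. By (7) and Proposition 1, it is at least $(s_J-\varepsilon)L$ with probability $1-o(1)$. Subtracting $\mathrm H(Y\mid J,C)=L\,\mathbb Es_J+o(L)$ gives

$$\mathrm{App}_r(\phi)\ge\frac{m+1}{2m}\cdot\frac a3\,L-o(L).$$

W.h.p. this exceeds $aL/6$, proving (b). □

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3(b)

Predict the first $k$ tokens with $q^\circ$. Masking invalid children can only raise the probabilities of valid prefixes. These tokens therefore cost at most $(\tau_k+\varepsilon)L$ w.h.p., and $O(L)$ always.

**A short list.** For a length-$k$ prefix $p$, define

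$$\mathcal L(c,p)=\{y:p_k(y)=Z_y=p,\ \Lambda(X_y,c)\ge N^{1-s-\varepsilon}\}.$$

By (8), $Y\in\mathcal L(C,Z_Y)$ w.h.p. The pairs $(X_y,Z_y)$ of the other items are independent of $(C,Z_Y)$. Given $(C,Z_Y)=(c,p)$, the expected number of them in the list is at most

$$N^{s+\varepsilon}\,\mathbb E\bigl[\Lambda(X,c)\mathbf 1\{Z=p\}\bigr]=N^{s+\varepsilon}\,\mathbb P(Z=p\mid C=c).$$

By (5) and Markov's inequality, the list has size at most $\lambda=1+\lfloor N^{s-\tau_k+3\varepsilon}\rfloor$ w.h.p.

At later prefixes use zero biases. Use the zero feature if the list is longer than $\lambda$ or has no member below the prefix. Each prefix has at most $N$ valid children, so $N$ head rows suffice in the two constructions below.

**Case $\tau_k>s$.** For small $\varepsilon$ we have $\lambda=1$. Put $\theta=e^{-2/\alpha}$. By volume, a maximal $\theta$-separated subset of the unit ball in $\mathbb R^{d-1}$ has at least $\theta^{-(d-1)}\ge N$ points. Lift it to a hemisphere. This gives unit vectors $v_a\in\mathbb R^d$ with pairwise inner products at most $1-\theta^2/2$, and $d\le r$.

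If child $a$ contains the listed item, use the feature $2L\theta^{-2}v_a$. Its logit exceeds every sibling's by at least $L$, so its probability is at least $1/2$.

**Case $\tau_k\le s$.** Since $\rho>s-\tau_k$, small $\varepsilon$ gives $\lambda\le rN^{-\varepsilon}$. Draw the rows $v_a$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. Let $w_a$ count the listed items below child $a$. Put $z_a=L+\log w_a$ if $w_a\ge1$, and $z_a=0$ otherwise. Use the feature $h=\sum_az_av_a$.

Given $v_a$, the error $\langle v_a,h\rangle-z_a$ is a Rademacher sum of variance at most $4L^2\lambda/r$. Its absolute value exceeds one with probability at most $2\exp(-N^\varepsilon/(8L^2))$. There are only polynomially many contexts, prefixes, and children. Hence some choice of rows makes every error at most one.

A child with $w_a\ge1$ then has probability at least $w_a/(2e^2\sum_{a'}w_{a'})$. These ratios telescope along a path.

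In both cases, a listed item has suffix probability at least $(2e^2)^{-m}/\lambda$, and all suffix logits are $O(L)$. The total cost is at most $(\max\{s,\tau_k\}+5\varepsilon)L$ w.h.p. Apply Lemma 5(b). □

The argument also applies with $k=0$ and $\tau_0=0$. This proves the case $\rho>s$ of Theorem 2.

### C.2 Product tokenizers

**Lemma 9.** For $i\le k$, choose sizes $B_i'\le B_i$ with $\log B_i'/L\to b_i'>0$. Choose disjoint blocks of $d_i$ coordinates with $d_i/L\to\alpha_i$, each either empty or with $\alpha_i>0$. Choose finite chains $U_i-X^1-C^1$ with $\alpha_iI(U_i;X^1)<b_i'$. Then there is a readable tokenizer with

$$\tau_i=\sum_{j\le i}\bigl(b_j'-\alpha_jI(U_j;C^1)\bigr).$$

If $n'=\prod_iB_i'$ satisfies $Nn_k/n_m\le n'=o(N)$, some code follows it.

**Proof.** The blocks are independent, so it suffices to construct one token. An empty block gives a uniform random token. For a nonempty block, draw words $u(1),\dots,u(B_i')$ independently from $P_{U_i}^{d_i}$.

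Define an auxiliary law $P^\circ$ on the block. Choose $Z$ uniformly, draw $X$ from $P^{d_i}_{X\mid U_i}(\cdot\mid u(Z))$, and draw $C$ from $X$ through the channel. Write

$$\ell(z,c)=\sum_j\log\frac{P(c^j\mid u(z)^j)}{P(c^j)}.$$

Strict positivity of $P$ gives $|\ell|=O(L)$.

By soft covering, $P_X^\circ$ approaches $P_X^{d_i}$ in expected total variation. Averaged over the words, the coordinates of $(u(Z),C)$ are i.i.d., so $\ell(Z,C)/L\to\alpha_iI(U_i;C^1)$ in probability. By Markov's inequality, we can fix the words for each $N$ so that both limits hold.

Use the tokenizer $P^\circ(z\mid x)$, taken to be uniform where it is undefined. The true law of $(X,Z,C)$ differs from $P^\circ$ only through the marginal of $X$. The two laws are therefore $o(1)$ apart in total variation. The predictor

$$q^\circ(z\mid c)=P^\circ(z\mid c)=\frac{e^{\ell(z,c)}}{B_i'}\cdot\frac{P_C^{d_i}(c)}{P_C^\circ(c)}$$

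is the softmax of $\ell(\cdot,c)$, so it has rank at most $r_0$ and logits of size $O(L)$.

When two laws are $o(1)$ apart in total variation, their ratio tends to one in probability under either law. Apply this to the laws of $C$ and of $(Z,C)$. Both $-L^{-1}\log q^\circ(Z\mid C)$ and $-L^{-1}\log\mathbb P(Z\mid C)$ then converge to $b_i'-\alpha_iI(U_i;C^1)$. Summing over blocks proves the first claim.

The full prefix $Z$ is $o(1)$ in total variation from uniform on $n'$ values. Couple the $Z_y$ with independent uniform prefixes, with $o(N)$ expected disagreements. Each uniform prefix has mean occupancy $N/n'$, which is at most its capacity $n_m/n_k$. The variance is at most $N/n'$, so the expected total overflow is at most $n'\sqrt{N/n'}=o(N)$.

Keep as many items as fit under their prefixes, and send the others to free leaves. The resulting code follows the tokenizer. □

On a complete tree, take $k<m$, $B_i'=B$, and empty blocks, and make every choice in the last step uniformly at random. The code is independent of the catalog, and its law is invariant under permutations of the items. It is therefore a uniform bijection, with $\tau_i=i/m$. Theorem 3 gives the random-code loss used in Section 4. For the last row of Table 1, give all coordinates to the first token and none to the second.

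### C.3 Upper bound in Theorem 2

**Case (a).** Let $t_*\le t\le t_k$ and $0\le t'<t$. Choose $\vartheta\in(0,1]$ with

$$n_k^\vartheta=\max\{Nn_k/n_m,\ \min(N^t,n_k)\},$$

and put $B_i'=\lceil B_i^\vartheta\rceil$. Then $\sum_ib_i'=t<1$, and the condition on $n'$ in Lemma 9 holds.

Take $\alpha_i=\alpha b_i'/t$, and let every $U_i$ attain $g(t')$. Since $\alpha_iI(U_i;X^1)\le b_i't'/t<b_i'$, Lemma 9 gives a code following a readable tokenizer with $\tau_k=t-g(t')$.

The allowed pairs $(t,t')$ form a convex set. By continuity, the attainable values of $\tau_k$ form an interval that contains $t_k$ and has infimum at most $\Phi(t_*)$. For any $\varepsilon>0$, we can therefore arrange

$$\tau_k=\min\bigl\{t_k,\ \max\{s,\Phi(t_*)\}+\varepsilon\bigr\}.$$

This value satisfies $\tau_k+\rho>s$. Theorem 3(b) applies, and letting $\varepsilon\to0$ gives (4).

**Case (b).** Before seeing the catalog, divide the items evenly among the $n_{k-1}$ prefixes of length $k-1$. Each group has at most $\lceil N/n_{k-1}\rceil\le B_k$ items, so token $k$ can identify the item within its group.

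Predict the first $k-1$ tokens uniformly. At token $k$, use the logits $\log\Lambda(X_y,c)$, which have rank at most $r_0$ and size $O(L)$. The terms $\Lambda(X_y,C)$ of the other items in the target's group have total mean at most $N/n_{k-1}$. By (8), Markov's inequality, and $t_{k-1}<s$, w.h.p.

$$q(Y\mid C)\ge\frac1{n_{k-1}}\cdot\frac{N^{1-s-\varepsilon}}{2N^{1+\varepsilon}/n_{k-1}}=\frac12N^{-s-2\varepsilon}.$$

Lemma 5 gives exponent $s$. □
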